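# Optimal Regret at Every Noise Level in Universal Multiclass Transductive Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study universal transductive online classification over a countable label space. Hanneke and Wang (2026) showed that the optimal number of mistakes on realizable sequences is bounded, logarithmic, or not sublinear. For learnable classes, they placed the agnostic regret between $\sqrt T$ and $\sqrt T\log T$. We extend their trichotomy to every noise level, with matching lower bounds. If $L$ of the first $T$ labels are corrupted, the three rates are $1+\sqrt L$, $\log T+\sqrt{L\log(eT/L)}$, and $T$. The learner knows neither $L$ nor $T$. Taking $L=0$ recovers their theorem, and taking $L=T$ closes their gap at $\sqrt T$. We also show that the upper bounds hold almost surely, up to an iterated-logarithm term, when only the law of the instance process is known. In the realizable case this reduces their $O(T^{3/4}\sqrt{\log T})$ mistakes to $O(\log T)$ or $O(1)$.

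## 1 Introduction

In online classification (Littlestone, 1988), a learner labels instances one at a time and sees the true label after each attempt. It is uncertain both about the labeling rule and about the instances to come. Ben-David, Kushilevitz and Mansour (1997) isolated the first difficulty by announcing the instances in advance. We ask how the cost of learning in this model grows as labels are corrupted, and whether the instances need to be known exactly.

**Transductive Online Learning.** Hanneke, Moran and Shafer (2023) proved that the minimax number of mistakes is of order $1$, $\log T$, or $T$. Hanneke, Raman, Shaeiri and Subedi (2024) extended this to arbitrary label spaces through the level-constrained Littlestone (LCL) dimension $D$. They bounded the minimax regret between $\sqrt{DT/8}$ and $\sqrt{DT}\log(eT/D)$. For binary labels the logarithm is unnecessary (Cesa-Bianchi and Shamir, 2011).

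**Universal Learning.** In the universal framework of Bousquet et al. (2021), constants may depend on the sequence being learned. Hanneke and Wang (2026) proved the universal transductive trichotomy, using indifferent Littlestone trees and indifferent LCL-Littlestone (LCLL) trees. They asked whether their agnostic bounds can be tightened. Building on Hanneke and Wang (2024), they also obtained sublinear bounds when only the law of the instances is known. Stochastic instances for classes of finite dimension were studied by Wu et al. (2022).

**Multiclass Learning.** For Littlestone dimension $d$ and arbitrary labels, Hanneke, Moran, Raman, Subedi and Tewari (2023) obtained regret $O(\sqrt{dT\log T})$. Ashkezari and Ben-David (2026) recently removed the logarithm, as Alon et al. (2021a) had done for binary labels. Their theorem concerns a fixed horizon and requires finite $d$. Every class in the middle case below has $d=\infty$.

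Let $L$ count the rounds up to $T$ on which the observed label differs from that of a realizable comparator. Informally, the optimal regret is as follows.

- If $\mathcal H$ has no infinite indifferent Littlestone tree, it is $\Theta(1+\sqrt L)$, apart from degenerate classes where it can be smaller.
- If $\mathcal H$ has such a tree but no infinite indifferent LCLL tree, it is $\Theta\big(\log T+\sqrt{L\log(eT/L)}\big)$.
- If $\mathcal H$ has an infinite indifferent LCLL tree, it is not sublinear, even for $L=0$.

The last item is due to Hanneke and Wang. The two learnable cases have different rates at every sublinear noise level, and they meet at $\sqrt T$.

Our proof first splits the realizable sequences into countably many pieces of finite dimension, by a Cantor–Bendixson argument. For each piece we build experts that update on only a fraction $p$ of their errors. They use a weighted count of shattered sets, as in Alon et al. (2021b), Hanneke et al. (2024) and Hanneke and Wang (2026). We give a set $A$ the additional weight $p^{|A|}$, which replaces $\log T$ by $\log(pT)$ in the analysis. We then chain over $p$. The count is linear in the indicators of shattering, so the argument survives conditional expectation over unknown future instances.

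Several other ingredients have precedents.

- Experts that branch on errors appear in Cesa-Bianchi et al. (1996). Experts indexed by update times appear in Ben-David et al. (2009) and Hanneke, Moran, Raman, Subedi and Tewari (2023).
- Ashkezari and Ben-David (2026) chain experts that skip updates, and they identify the difficulty that such experts approximate the comparator only on one side. They handle it through minimax duality. We use an explicit learner.
- Our nested mixtures follow the algorithmic chaining of Cesa-Bianchi et al. (2017); see also Livni and Singla (2026). They use a quadratic correction as in Steinhardt and Liang (2014).

**Organization of the paper.** Section 2 states the results and Section 3 gives examples. Section 4 decomposes the realizable sequences, and Section 5 proves the upper bounds. Appendix A proves the lower bounds. Appendix B treats stochastic processes.

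## 2 Preliminaries and Main Results

**Model Setting.** Let $\mathcal X$ be a nonempty set, $\mathcal Y$ a countable set, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ a nonempty class. The learner is given $\mathbb X=(X_t)_{t\ge1}$. At round $t$ it chooses a distribution $q_t$ on $\mathcal Y$ as a function of $\mathbb X$ and $Y_{<t}$. It then sees $Y_t$ and suffers the expected loss $\hat\ell_t=1-q_t(Y_t)$.

A finite string $s$ of labels is *realizable* if some $h\in\mathcal H$ has $h(X_t)=s_t$ for all $t\le|s|$. An infinite sequence $\mathbb Y^*$ is realizable if all its prefixes are. For realizable $\mathbb Y^*$ and arbitrary $\mathbb Y$, put

$$z_t=\mathbb I[Y_t\ne Y_t^*],\qquad L_T=\sum_{t\le T}z_t,\qquad \mathrm{Reg}_T=\sum_{t\le T}\hat\ell_t-L_T.$$

Round $t$ is *clean* if $z_t=0$.

**Definition 2.1** (Trees; Hanneke and Wang, 2026, extending Bousquet et al., 2023). An *LCL tree* on $(x^1,\dots,x^k)$ is a complete binary tree of depth $k$ with labeled edges, in which sibling edges have distinct labels. A root-to-leaf path assigns to $x^i$ the label of its $i$-th edge.

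In an *infinite LCLL tree*, each node $u$ of depth $k\ge0$ carries a tuple $x_u\in\mathcal X^{k+1}$ and an LCL tree on it. The children of $u$ correspond to the paths of that LCL tree. Each node $u$ must have a concept $h_u\in\mathcal H$ consistent with all assignments on the way from the root to $u$. An *infinite Littlestone tree* is defined in the same way, with tuples of length one.

Either kind of tree is *indifferent* if the concepts can be chosen so that $h_w(x_v)=h_u(x_v)$ whenever $v$ precedes $u$ in breadth-first order and $w$ descends from $u$.

**Definition 2.2** (Rates). A rate $R(T,L)$ is *achievable* if some learner has the following property. For every $\mathbb X$ and realizable $\mathbb Y^*$ there is a constant $C$ such that $\mathrm{Reg}_T\le C\,R(T,L_T)$ for all $\mathbb Y$ and all $T$.

A *noise budget* is a nondecreasing function $\lambda$ with $0\le\lambda(T)\le T$ and $\lambda(T)/T$ nonincreasing. The rate $R$ is *unavoidable* if for every noise budget there are $\mathbb X$ and $c>0$ with the following property. For every learner there are $\mathbb Y$ and a realizable $\mathbb Y^*$ such that $L_T\le\lambda(T)$ for all $T$, and $\mathrm{Reg}_T\ge c\,R(T,\lambda(T))$ for infinitely many $T$.

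Define

$$R_1(T,L)=1+\sqrt L,\qquad R_2(T,L)=\ln(eT)+\sqrt{L\ln(eT/L)},$$

with $R_2(T,0)=\ln(eT)$. Both increase with $L\in[0,T]$.

**Theorem 2.3.**

1. If $\mathcal H$ has no infinite indifferent Littlestone tree, then $R_1$ is achievable. It is unavoidable provided some two concepts agree at one instance and differ at another.
2. If $\mathcal H$ has an infinite indifferent Littlestone tree but no infinite indifferent LCLL tree, then $R_2$ is achievable and unavoidable.
3. If $\mathcal H$ has an infinite indifferent LCLL tree, then every learner has $\mathrm{Reg}_T\ne o(T)$ for some $\mathbb X$ and some realizable $\mathbb Y=\mathbb Y^*$.

Item 3 is Lemma 4.1 of Hanneke and Wang (2026). The proviso in item 1 cannot be dropped: for two constant concepts and $\lambda(T)=o(T)$, following the majority label gives bounded regret.

Their Lemma 5.2 shows that no learner guarantees regret $o(\sqrt T)$ when $|\mathcal H|\ge2$. Since $R_1$ and $R_2$ are $O(\sqrt T)$, we obtain the answer to their question.

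**Corollary 2.4.** If $|\mathcal H|\ge2$ and $\mathcal H$ has no infinite indifferent LCLL tree, its optimal universal agnostic regret is $\Theta(\sqrt T)$.

Now let $\mathbb X$ be a stochastic process with a known but arbitrary law. We assume that realizability of each fixed string is a measurable event, which is automatic for countable $\mathcal X$. The learner chooses $q_t$ from $X_{\le t}$ and $Y_{<t}$, and draws $\hat Y_t\sim q_t$. Its realized regret is

$$\widehat{\mathrm{Reg}}_T=\sum_{t\le T}\mathbb I[\hat Y_t\ne Y_t]-L_T.$$

We call $(\mathbb Y,\mathbb Y^*)$ *admissible* if $\mathbb Y^*$ is almost surely realizable and there is a filtration $(\mathcal F_t)$ such that:

- $X_t,Y_t,Y_t^*$ and $\hat Y_{t-1}$ are $\mathcal F_t$-measurable;
- given $\mathcal F_t$, the prediction $\hat Y_t$ has law $q_t$;
- $\mathbb E[g(\mathbb X)\mid\mathcal F_t]=\mathbb E[g(\mathbb X)\mid X_{\le t}]$ for every bounded measurable $g$.

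Thus labels may adapt to the past, but may not anticipate future instances. The realizable processes $Y_t=Y_t^*=f(X_t)$ of Hanneke and Wang are all admissible. Their agnostic definition does not impose non-anticipation.

**Theorem 2.5.** Let $R=R_1$ in case 1 of Theorem 2.3, and $R=R_2$ in case 2. For every law of $\mathbb X$ there is a learner such that, for all admissible labels, almost surely

$$\widehat{\mathrm{Reg}}_T\le O\Big(R(T,L_T)+\sqrt{L_T\ln\ln(L_T+16)}\Big).$$

The implied constant is random and finite. In particular, on realizable processes the learner almost surely makes $O(1)$ mistakes in case 1 and $O(\log T)$ mistakes in case 2.

The additional term cannot be omitted. If $|\mathcal H|\ge2$, there is a constant sequence $\mathbb X$ on which, for every learner, some admissible labels give $\limsup_T\widehat{\mathrm{Reg}}_T/\sqrt{T\ln\ln T}>0$ with probability at least $1/2$.

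## 3 Examples

**Example 3.1** (Thresholds). Thresholds on $\mathbb N$ have no infinite Littlestone tree, so they fall in case 1. Thresholds on $(0,1)$ have VC dimension one, and binary search gives them an infinite indifferent Littlestone tree, so they fall in case 2. Under the budget $T^\alpha$ with $0<\alpha<1$, their optimal regrets are $T^{\alpha/2}$ and $T^{\alpha/2}\sqrt{\log T}$. With unrestricted noise, both are $\sqrt T$.

**Example 3.2** (Countability of $\mathcal Y$ is necessary). Build a tree whose $n$-th node in breadth-first order holds a block of $5^n$ new instances and has one child for each binary labeling of that block. The labels are $0$, $1$, and the infinite branches of this tree. For a branch $b$, let $h_b$ assign to each block on $b$ the bits chosen by $b$, and assign the label $b$ elsewhere.

This class has no infinite indifferent tree of either kind. Suppose it had one, and let $x_v$ denote the first instance at node $v$. Each node $w$ has two children whose concepts differ at $x_w$ and agree with $h_w$ on all earlier nodes. Hence the $x_v$ are distinct. Moreover $h_w$ is binary on all earlier nodes, because distinct concepts can share only the labels $0$ and $1$.

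Choose $x_v$ in a block deeper than the block of the root instance. Choose $w,w'$ after $v$, below different children of the root. The branches of $h_w$ and $h_{w'}$ both pass through these two blocks. So the two concepts agree on the root instance, a contradiction.

Nevertheless, the regret is linear. Present the blocks in breadth-first order. Label blocks off the current branch by $0$. On the branch, choose bits that cost the learner at least half the block size, as uniform bits do on average. Fewer than $5^n/4$ rounds precede block $n$. So at the end of each block on the resulting branch $b$, the regret against $h_b$ is at least $5^n/4\ge T/5$.

## 4 Realizable Sequences

**Definition 4.1.** A *family* is a set $V$ of finite strings over $\mathcal Y$. Write $V[t,y]=\{s\in V:|s|\ge t,\ s_t=y\}$.

The family $V$ *shatters* $\emptyset$ if $V\neq\emptyset$. It shatters a finite set $A\subset\mathbb N$ with minimum $t$ if there are $y\ne y'$ such that $V[t,y]$ and $V[t,y']$ both shatter $A\setminus\{t\}$. Its *dimension* is the supremum of the sizes of its shattered sets, and is $0$ if $V=\emptyset$. It *covers* an infinite sequence if it contains all sufficiently long prefixes of that sequence.

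By induction, shattering is preserved when $V$ is enlarged or $A$ is shrunk. Unfolding the definition gives an LCL tree on the positions in $A$, each of whose paths is followed by a string of $V$. No condition is placed on labels outside $A$. This matters because noise can hide those labels.

**Lemma 4.2.** Fix $\mathbb X$. If $\mathcal H$ has no infinite indifferent LCLL tree, there are families $G_1,G_2,\dots$ of finite dimension such that every realizable sequence is covered by one of them. If $\mathcal H$ has no infinite indifferent Littlestone tree, the same holds with families of dimension $0$.

*Proof.* Call a family *small* if its dimension is finite (for the first claim) or zero (for the second). For a prefix-closed family $S$, let $S_s$ be the set of its strings that extend $s$, including $s$ itself. Put

$$S'=\{s\in S:S_s\text{ is not small}\}.$$

This family is again prefix-closed. Let $S^0$ be the family of realizable strings, let $S^{\beta+1}=(S^\beta)'$, and take intersections at limit ordinals. There are countably many strings, so at some countable ordinal $\alpha$ we reach a family $S=S^\alpha$ with $S'=S$.

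Suppose $S\ne\emptyset$. For each $s\in S$, the family $S_s$ shatters sets of every size (for the second claim, a singleton). All elements of these sets exceed $|s|$. In particular, every string of $S$ has arbitrarily long extensions in $S$.

We build a tree in breadth-first order, giving the root the empty string. At a node $u$, extend the string it was given to a string $s_u\in S$ whose length is at least every position used so far. Let $h_u$ realize $s_u$. Choose a set $A$ of the required size that is shattered by $S_{s_u}$, and set $x_u=(X_t)_{t\in A}$. Shattering supplies an LCL tree on $x_u$ and, for each of its paths, a string of $S_{s_u}$ following that path. Give these strings to the children of $u$.

If $w$ is a proper descendant of $u$, then $s_w$ extends the string given to the relevant child of $u$. So $h_w$ makes the required assignment at $u$, and it agrees with $h_u$ on all nodes before $u$. The tree is therefore infinite and indifferent, a contradiction. Hence $S^\alpha=\emptyset$.

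Given a realizable $\mathbb Y^*$, consider the first ordinal at which one of its prefixes $s$ is missing. This is a successor $\beta+1$, and $S^\beta_s$ is small and covers $\mathbb Y^*$. There are countably many pairs $(\beta,s)$ with $\beta<\alpha$. ∎

A family of dimension $0$ covers at most one sequence. So in case 1, each $\mathbb X$ has only countably many realizable sequences.

## 5 Agnostic Setting

In Sections 5.1 and 5.2, the learner is given a family $G$ of dimension at most $d$, where $d\ge1$. We assume that $G$ covers $\mathbb Y^*$.

### 5.1 Constructing the Experts

Fix $p\in(0,1]$ and let $\varphi(n)=(1+pn/d)^{-(d+1)}$. For $V\subseteq G$ and $t\ge0$, define

$$W_t(V)=\sum_{\substack{A\subseteq\{t+1,t+2,\dots\}\\ V\text{ shatters }A}}p^{|A|}\,\varphi\big(\max(A\cup\{t\})\big).$$

Call a label $y$ *heavy* for $(V,t)$ if the quantity

$$H_t(V,y)=(1-p)W_t(V)+pW_t(V[t,y])-(1-p/2)W_{t-1}(V)$$

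is positive.

**Lemma 5.1.**

(a) $W_0(G)\le e^{2d}$, and $W_t(V)\ge\varphi(t)$ if $V\ne\emptyset$.

(b) $W_t(V)\le W_{t-1}(V)$.

(c) $H_t(V,y)+H_t(V,y')\le0$ for $y\ne y'$. Hence at most one label is heavy.

*Proof.* (a) The empty set gives the lower bound. For the upper bound, put $u=1+pn/d$. The sets with maximum $n$ contribute at most

$$p\,u^{-(d+1)}\sum_{i<d}\frac{(pn)^i}{i!}\le p\,u^{-2}\sum_{i<d}\frac{d^i}{i!}\le e^dp\,u^{-2}.$$

Comparing the sum over $n\ge1$ with an integral gives $W_0(G)\le1+de^d\le e^{2d}$.

(b) Every set counted in $W_t(V)$ is counted in $W_{t-1}(V)$ with at least the same weight.

(c) Let $Q$ be the weight in $W_t$ of the sets shattered by both $V[t,y]$ and $V[t,y']$. Then

$$W_t(V[t,y])+W_t(V[t,y'])\le W_t(V)+Q.$$

For each such set $A$, the family $V$ also shatters $A\cup\{t\}$. Therefore $W_{t-1}(V)\ge W_t(V)+pQ$. It follows that

$$H_t(V,y)+H_t(V,y')\le(2-p)W_t(V)+pQ-(2-p)\big(W_t(V)+pQ\big)\le0.\qquad∎$$

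**Expert $f(p,\omega)$, for $\omega\in\{0,1\}^{\mathbb N}$.** Start with $V_0=G$. At round $t$:

1. Predict the heavy label for $(V_{t-1},t)$, or a fixed default label if there is none.
2. If the prediction is wrong and $\omega_t=1$, set $V_t=V_{t-1}[t,Y_t]$. Otherwise set $V_t=V_{t-1}$.

Let $P_t$ be the number of errors this expert makes on clean rounds up to $t$. Let $\pi_a$ be the law of independent Bernoulli($a$) bits. Fix $T$ for the analysis, and put

$$M(p)=4d\big(1+\ln(1+pT/d)\big).$$

**Lemma 5.2.** Let $0<a\le p\le1/2$. For every $\mathbb Y$ there is a law $\rho$ on $\omega$ such that

$$p\,\mathbb E_\rho P_T\le M(p),\qquad \mathrm{KL}(\rho\|\pi_a)\le p\,\mathbb E_\rho[P_T]\ln(p/a)+2aL_T.$$

*Proof.* Generate the bits in order. For $t\le T$, let $\omega_t$ be Bernoulli($p$) if the expert errs on a clean round, and $0$ if it errs on a round that is not clean. All other bits are Bernoulli($a$).

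Updates then occur only on clean rounds. So $V_t$ covers $\mathbb Y^*$, and $W_t(V_t)\ge\varphi(t)$.

The process $e^{pP_t/2}W_t(V_t)$, $t\le T$, is a supermartingale. Indeed, at a clean error the label $Y_t$ is not heavy, so the conditional mean of $W_t(V_t)$ is at most $(1-p/2)W_{t-1}(V_{t-1})$. On other rounds Lemma 5.1(b) applies. Hence

$$\varphi(T)\,\mathbb E_\rho e^{pP_T/2}\le e^{2d},$$

and Jensen's inequality gives the first bound.

For the second, use the chain rule for relative entropy. A clean error contributes $p\ln\frac pa+(1-p)\ln\frac{1-p}{1-a}\le p\ln\frac pa$. Each of the at most $L_T$ other errors contributes $\ln\frac1{1-a}\le2a$. The remaining rounds contribute nothing. ∎

### 5.2 Chaining the Experts

For a loss vector $\ell\in[0,1]^T$, define the penalized regret

$$F_\gamma(\ell)=\sum_{t\le T}(\ell_t-z_t)+\gamma\|\ell-z\|_2^2.$$

We also apply $F_\gamma$ to a learner, meaning its loss vector.

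Let $\pi$ be a prior on a pool of learners. Let $\mu_t\in[0,1]$ be a reference loss known at the end of round $t$, and set $\psi_t(u)=u+\gamma(u-\mu_t)^2$. The learner $\mathrm{Mix}(\gamma,\pi,\mu)$ averages the predictions of the pool, reweighting $\pi$ by $\exp(-\gamma\sum_{s<t}\psi_s(\ell_s))$.

**Lemma 5.3.** If $0<\gamma\le1/8$, then for every law $\rho$ on the pool,

$$F_{\gamma/2}\big(\mathrm{Mix}(\gamma,\pi,\mu)\big)\le\mathbb E_\rho F_{2\gamma}(\ell)+3\gamma\|\mu-z\|_2^2+\mathrm{KL}(\rho\|\pi)/\gamma.$$

*Proof.* The second derivative of $e^{-\gamma\psi_t}$ is $\gamma^2((\psi_t')^2-2)e^{-\gamma\psi_t}$. It is negative on $[0,1]$, since $|\psi_t'|\le5/4$. The loss $\hat\ell_t$ of the mixture is the weighted mean of the pool's losses. So round $t$ multiplies the total weight by at most $e^{-\gamma\psi_t(\hat\ell_t)}$. By the variational formula for relative entropy,

$$\sum_t\psi_t(\hat\ell_t)\le-\frac1\gamma\ln\mathbb E_\pi e^{-\gamma\sum_t\psi_t(\ell_t)}\le\mathbb E_\rho\sum_t\psi_t(\ell_t)+\frac{\mathrm{KL}(\rho\|\pi)}\gamma.$$

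Subtract $L_T$ from both sides. Then use $\|\hat\ell-\mu\|^2\ge\frac12\|\hat\ell-z\|^2-\|\mu-z\|^2$ and $\|\ell-\mu\|^2\le2\|\ell-z\|^2+2\|\mu-z\|^2$. ∎

**Learner $\mathcal A(G,\eta)$, for $0<\eta\le1/8$.** Let $\gamma_k=4^k\eta$, and let $K$ be the largest index with $\gamma_K\le1/8$. Put $a=\eta^2$ and $f_k(\omega)=f(\gamma_k^2,\omega)$.

1. Let $B_K(\omega)=f_K(\omega)$.
2. For $k=K-1,\dots,0$, let $B_k(\omega)=\mathrm{Mix}(\gamma_{k+1},\pi,\mu)$. Here $\mu$ is the loss of $f_k(\omega)$. The prior $\pi$ gives mass $1/2$ to $f_k(\omega)$ and spreads mass $1/2$ over the learners $B_{k+1}(\omega')$, with $\omega'\sim\pi_a$.
3. Predict with $\mathrm{Mix}(\eta,\pi_a,0)$ over the learners $B_0(\omega)$.

Predictions at round $t$ involve only the first $t-1$ bits of each index, so every mixture is a finite sum. The construction does not use $T$.

**Lemma 5.4.** For all $\mathbb Y$ and $T$, the learner $\mathcal A(G,\eta)$ satisfies

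$$\mathrm{Reg}_T\le6\eta L_T+203\,M(\eta^2)/\eta.$$

*Proof.* Let $\rho_k$ be the law from Lemma 5.2 for $p=\gamma_k^2$. Write $M_k=M(\gamma_k^2)$ and $\mathrm{KL}_k=\mathrm{KL}(\rho_k\|\pi_a)$. Since $\ln16<3$,

$$\gamma_k^2\,\mathbb E_{\rho_k}P_T\le M_k,\qquad \mathrm{KL}_k\le3kM_k+2\eta^2L_T,\qquad 1\le M_k\le(1+3k)M_0.\tag{1}$$

Put $\Phi_k=\max\{0,\mathbb E_{\rho_k}F_{2\gamma_k}(B_k(\omega))\}$.

Fix $k<K$ and $\omega$. Let $\gamma=\gamma_{k+1}$, so that $\gamma/2=2\gamma_k$. Let $\mu$ be the loss vector of $f_k(\omega)$. Write $P$ for its number of clean errors, and $N$ for its number of correct predictions on rounds that are not clean. Then $\sum_t(\mu_t-z_t)=P-N$ and $\|\mu-z\|^2=P+N$.

If $N\ge5P$, apply Lemma 5.3 with the point mass on $f_k(\omega)$. As $5\gamma\le5/8$,

$$F_{2\gamma_k}(B_k(\omega))\le P-N+5\gamma(P+N)+\frac{\ln2}\gamma\le\frac1\gamma.$$

If $N<5P$, apply it with the law $\rho_{k+1}$ on the learners $B_{k+1}(\omega')$. This gives

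$$F_{2\gamma_k}(B_k(\omega))\le\Phi_{k+1}+18\gamma P+\frac{\mathrm{KL}_{k+1}+1}\gamma.$$

The second bound thus holds in both cases. Averaging over $\omega\sim\rho_k$ yields

$$\Phi_k\le\Phi_{k+1}+\frac{72M_k}{\gamma_k}+\frac{\mathrm{KL}_{k+1}+1}{\gamma_{k+1}}.$$

At the last level, $F_{2\gamma_K}(f_K(\omega))\le\frac54P_T$ and $\gamma_K>1/32$. Hence $\Phi_K\le40M_K/\gamma_K$. At the top, Lemma 5.3 with $\mu=0$ gives $\mathrm{Reg}_T\le\Phi_0+3\eta L_T+\mathrm{KL}_0/\eta$. Combining these bounds with (1),

$$\begin{aligned}\mathrm{Reg}_T&\le3\eta L_T+\sum_{k=0}^K\frac{73M_k+\mathrm{KL}_k}{4^k\eta}\\&\le\Big(3+\frac83\Big)\eta L_T+\frac{M_0}\eta\sum_{k\ge0}\frac{(73+3k)(1+3k)}{4^k}.\end{aligned}$$

The last series equals $608/3<203$. ∎

**Remark 5.5.** Lemma 5.4 does not use countability of $\mathcal Y$. If $\mathcal H$ has LCL dimension $D$ with $1\le D\le T$, its realizable strings form a family of dimension at most $D$. Taking $\eta=\frac18\sqrt{D/T}$ gives regret $O(\sqrt{DT})$ with an absolute constant. This matches the lower bound $\sqrt{DT/8}$ of Hanneke et al. (2024), and so also closes the gap in the uniform model.

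### 5.3 Upper Bounds of Theorem 2.3

It remains to adapt to the family and to $\eta$. A summable prior on learning rates would cost a factor that grows with $T$. Instead we use the multi-rate Prod update of Gaillard, Stoltz and van Erven (2014), and introduce smaller rates later with larger weights.

Let $\eta_j=2^{-j-3}$ for $j\ge0$. Let $1=\tau_0<\tau_1<\cdots$ be starting rounds, which may be chosen online and may be finite in number. At round $\tau_j$, a learner $(i,j)$ enters for each $i\ge1$, with weight $w_{ij}=2^{j-i}$. The *master* averages the active learners in proportion to $\eta_jw_{ij}$. It then multiplies $w_{ij}$ by $1+\eta_j(\hat\ell_t-\ell_t^{ij})$, where $\ell^{ij}_t$ is the loss of learner $(i,j)$.

**Lemma 5.6.** Let $J$ be the largest index with $\tau_J\le T$. For all $i$ and all $j\le J$,

$$\sum_{t=\tau_j}^T(\hat\ell_t-\ell^{ij}_t)\le3\eta_j\sum_{t=\tau_j}^T\ell^{ij}_t+\frac{i+1+J-j}{\eta_j}.$$

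*Proof.* The choice of mixture makes each update preserve the total weight, which is therefore at most $2^{J+1}$. Put $\Delta_t=\hat\ell_t-\ell_t^{ij}$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,

$$\eta_j\sum\Delta_t-\eta_j^2\sum\Delta_t^2\le(i+1+J-j)\ln2.$$

Use $\Delta_t^2\le\hat\ell_t+\ell^{ij}_t=\Delta_t+2\ell^{ij}_t$, and divide by $\eta_j(1-\eta_j)\ge\frac78\eta_j$. ∎

*Proof that $R_1$ is achievable in case 1.* We show how to compete with any list of learners $\mathcal A_1,\mathcal A_2,\dots$. Let learner $(i,j)$ copy $\mathcal A_i$. Write $\hat L_t=\sum_{s\le t}\hat\ell_s$, and let $\tau_j$ be the first $t$ with $1+\hat L_{t-1}\ge4^j$.

On any initial part of $[\tau_j,\tau_{j+1})$, the master loses less than $4^{j+1}$. If $\mathcal A_i$ loses more than that, the master's excess loss there is negative. Otherwise Lemma 5.6 bounds the excess by $18i\,2^j$. Summing over $j\le J$, and writing $L^i_T$ for the total loss of $\mathcal A_i$, we get

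$$\hat L_T-L_T^i\le36i\,2^J\le36i\sqrt{1+\hat L_T}.$$

Solving this inequality gives

$$\hat L_T-L^i_T\le O\Big(i\sqrt{L^i_T}+i^2\Big).\tag{2}$$

By Lemma 4.2 the realizable sequences can be listed. Let $\mathcal A_i$ predict the $i$-th one. ∎

*Proof that $R_2$ is achievable in case 2.* Take the families $G_i$ of Lemma 4.2, with dimension bounds $d_i\ge1$, and let $\tau_j=4^j$. Let $G_{ij}$ consist of the strings of $G_i$ of length at least $\tau_j-1$, with their first $\tau_j-1$ symbols deleted. Its dimension is at most $d_i$. Learner $(i,j)$ runs $\mathcal A(G_{ij},\eta_j)$ from round $\tau_j$.

Let $G_i$ cover $\mathbb Y^*$. Constants below depend only on $i$ and $d_i$. By Lemmas 5.4 and 5.6, the master's regret on $[4^j,T]$ is at most

$$O\big(2^{-j}L_T+2^j\ln(eT/4^j)\big).\tag{3}$$

For each $j'<j$, the same estimate bounds the regret on $[4^{j'},4^{j'+1})$ by $O(2^{j'})$. These terms sum to $O(2^j)$. So (3) bounds $\mathrm{Reg}_T$ itself, for every $j$ with $4^j\le T$.

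Write $L=L_T$. If $L=0$, take $j=0$. Otherwise let $b$ be any number with $b\ge\ln(eT/L)$. If $L\le b$, take $j=0$ and use $L\le\sqrt{Lb}$. If $L>b$, choose $j$ with $4^j\le L/b<4^{j+1}$. Then

$$2^{-j}L\le2\sqrt{Lb},\qquad 2^j\ln(eT/4^j)\le\sqrt{L/b}\,\big(b+\ln(4b)\big)\le3\sqrt{Lb}.$$

In all cases $\mathrm{Reg}_T\le O(\ln(eT)+\sqrt{Lb})$. Taking $b=\ln(eT/L)$ proves the claim. ∎

## 6 Conclusion and Future Directions

The two indifferent trees that govern realizable learning also determine the regret at every noise level, and the optimal agnostic rate is $\sqrt T$. Knowing only the law of the instances suffices for the same realizable rates, and for the optimal worst-case almost-sure regret $\sqrt{T\log\log T}$. Two questions remain.

- What characterizes agnostic learnability for uncountable label spaces? Example 3.2 shows that indifferent trees do not.
- How does the optimal regret depend on the noise level under bandit feedback?

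## Appendix A. Proofs of the Lower Bounds

We combine the repeated-instance argument of Ben-David et al. (2009) with the breadth-first presentation of Hanneke and Wang (2026). The additional task is to respect the noise budget at every round of one infinite sequence.

Suppose that $r$ rounds receive independent uniform labels from a two-element set. Any learner loses at least $r/2$ on them in expectation. The majority label errs at most $r/2$ times. By Khinchine's inequality, it errs at most $r/2-\sqrt{r/8}$ times in expectation. So the expected regret against it is at least $\sqrt{r/8}$.

Both constructions run in phases. If the earlier phases end at round $n$, we choose a large $T>n$, independently of the learner. The new phase ends at round $2T$, and its active rounds lie in $(T,2T]$. Its other rounds are clean padding, on which regret is nonnegative. Earlier phases contribute regret at least $-n$ and noise at most $n$.

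Since $\lambda(2T)\le2\lambda(T)$, both rates satisfy $R(2T,\lambda(2T))\le2R(T,\lambda(T))$. It therefore suffices to keep $L_{2T}\le\lambda(T)$ in every phase, and to obtain $\mathrm{Reg}_{2T}\ge cR(T,\lambda(T))$ in infinitely many phases.

### A.1 The rate $R_1$ is unavoidable

Let $h_1,h_2$ differ at $x$ and agree at $x'$. If $\lambda$ is bounded, present only $x$, without noise. For one of the two concepts the regret is at least $1/2$ from the first round on, which suffices.

Otherwise pad with $x'$. Put $r=\lfloor\lambda(T)/2\rfloor$, with $T$ so large that $r\ge\max\{1,32n^2\}$. The active rounds are $r$ copies of $x$, labeled in $\{h_1(x),h_2(x)\}$. Fix labels for which the regret on these rounds, against the better concept, is at least $\sqrt{r/8}$.

The total noise against either concept is at most $n+r\le\lambda(T)$. Against the better one,

$$\mathrm{Reg}_{2T}\ge\sqrt{r/8}-n\ge\sqrt{r/32}.$$

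One of the two concepts is the better one in infinitely many phases. Let it generate $\mathbb Y^*$. ∎

### A.2 The rate $R_2$ is unavoidable

Fix an infinite indifferent Littlestone tree. The concepts at two sibling nodes of depth two satisfy the hypothesis of A.1. If $\lambda(T)/T$ has a positive limit, then $R_2(T,\lambda(T))=O(R_1(T,\lambda(T)))$, and A.1 applies. So assume $\lambda(T)/T\to0$.

We construct a branch $u_0,u_1,\dots$, with $u_1$ fixed in advance, and pad with the root instance. By indifference, $h_{u_k}(x_v)$ has the same value for all $u_k$ that come after $v$. Let this value be the comparator's label on $x_v$. Every prefix of $\mathbb Y^*$ is then realized by $h_{u_k}$ for large $k$.

Suppose a phase starts with the branch fixed down to depth $D$. Put

$$\Lambda=\max\{\lambda(T),1\},\qquad m=\lfloor\log_4(T/\Lambda)\rfloor,\qquad r=\max\{1,\lfloor\Lambda/m\rfloor\},$$

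with $T$ so large that $m\ge\max\{D,6n\}$. In the active rounds, present all nodes of depths $D,\dots,D+m-1$ in breadth-first order, each $r$ times in a row. This takes at most $r2^{D+m}\le\Lambda4^m\le T$ rounds.

Label the copies of $x_{u_k}$ independently and uniformly by its two edge labels. Let the majority determine $u_{k+1}$, breaking ties arbitrarily. Give every other node its comparator label. For a node of depth $k$, that label is determined by $u_k$ if the node precedes $u_k$, and by $u_{k+1}$ if it follows $u_k$. So no label depends on a later random choice.

The expected regret of the phase is thus at least $m\sqrt{r/8}$. Fix an outcome attaining at least this value. Since $n\le m/6$,

$$\mathrm{Reg}_{2T}\ge m\sqrt{r/32}.$$

If $r=1$, the phase adds no noise. If $r\ge2$, then $\lambda(T)=\Lambda\ge2m$, so the total noise is at most $n+mr/2\le\lambda(T)$.

Finally, $\ln(eT/\Lambda)\le4m$, $\ln\Lambda\le\sqrt\Lambda$ and $\Lambda\le2mr$. Hence

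$$R_2(T,\lambda(T))\le R_2(T,\Lambda)\le4m+\sqrt\Lambda+2\sqrt{m\Lambda}\le9m\sqrt r.$$

This completes the proof of Theorem 2.3. ∎

## Appendix B. Rates when the Stochastic Process is Known

We prove Theorem 2.5.

### B.1 A measurable decomposition

Call a random family $G(\mathbb X)$ *measurable* if $\{s\in G(\mathbb X)\}$ is an event for each string $s$. Shattering and dimension involve only countable quantifiers. So, by induction, the family $S^\beta(\mathbb X)$ of Lemma 4.2 is measurable for every countable ordinal $\beta$.

For each $s$, the probability $\mathbb P(s\in S^\beta(\mathbb X))$ is nonincreasing in $\beta$, and hence constant from some countable ordinal on. There are countably many strings. So there is a nonrandom countable $\alpha$ with $S^{\alpha+1}=S^\alpha$ almost surely. By the proof of Lemma 4.2, $S^\alpha=\emptyset$ almost surely.

For each $\beta<\alpha$, string $s$ and integer $d$, take the family $S^\beta_s(\mathbb X)$ when its dimension is at most $d$, and $\emptyset$ otherwise. Use $d=0$ in case 1 and all $d\ge1$ in case 2. This gives measurable families $G_i(\mathbb X)$ with nonrandom dimension bounds $d_i$. Almost surely, one of the events

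$$E_i=\{G_i(\mathbb X)\text{ covers }\mathbb Y^*\}$$

occurs.

By Lévy's zero–one law, $\mathbb P(E_i\mid\mathcal F_t)\to1$ almost surely on $E_i$. A nonnegative martingale that reaches zero stays there. Therefore

$$\theta_i:=\inf_t\mathbb P(E_i\mid\mathcal F_t)>0\quad\text{almost surely on }E_i.$$

### B.2 Case 1

The events $\{G_i(\mathbb X)[t,y]\ne\emptyset\}$, $y\in\mathcal Y$, are disjoint, because $G_i$ has dimension $0$. Let $\mathcal A_i$ predict the label whose event has conditional probability above $1/2$ given $X_{\le t}$, or a default label if there is none.

The event $E_i$ implies $G_i(\mathbb X)[t,Y_t^*]\neq\emptyset$. By admissibility, $\mathcal A_i$ thus predicts $Y_t^*$ whenever $\mathbb P(E_i\mid\mathcal F_t)>1/2$. On $E_i$ this holds for all large $t$, so $L^i_T\le L_T+O(1)$. Now (2) gives $\mathrm{Reg}_T\le O(1+\sqrt{L_T})$ almost surely.

### B.3 Case 2

Run the learner of Section 5.3 with one change. An expert knows the list of restrictions it has imposed, but it does not know the resulting random family $V$. It calls $y$ heavy if $H_t(V,y)$ has positive conditional expectation given the instances seen so far, including the current one. In this expectation the list is treated as a constant.

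There are countably many lists, rounds and labels, so versions of these expectations can be fixed in advance. By Lemma 5.1(c), almost surely at most one label is heavy.

Fix a learner $(i,j)$ and one of its levels $k$. Write $p=\gamma_k^2$ and $d=d_i$. Count rounds from $\tau_j$, and shift the filtration accordingly. Define $\rho$ by the rule in Lemma 5.2, applied at all rounds. For each bit string $\omega_{\le t}$, the mass $\rho(\omega_{\le t})$, the count $P_t$ and the list of restrictions are $\mathcal F_t$-measurable. Put

$$Z_t=\sum_{\omega_{\le t}}\rho(\omega_{\le t})\,e^{pP_t/2}\,\mathbb E[W_t(V_t)\mid\mathcal F_t].$$

By admissibility, conditioning on $\mathcal F_t$ gives the same expectations that the expert uses at round $t$. The one-step calculation of Lemma 5.2 therefore gives

$$Z_t\le\sum_{\omega_{<t}}\rho(\omega_{<t})\,e^{pP_{t-1}/2}\,\mathbb E[W_{t-1}(V_{t-1})\mid\mathcal F_t].$$

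The right side has conditional mean $Z_{t-1}$ given $\mathcal F_{t-1}$. So $Z$ is a nonnegative supermartingale with $Z_0\le e^{2d}$.

On $E_i$, the family $V_t$ is nonempty whenever $\rho(\omega_{\le t})>0$. Hence

$$Z_t\ge\mathbb P(E_i\mid\mathcal F_t)\,\varphi(t)\,\mathbb E_\rho e^{pP_t/2}.\tag{4}$$

Keep $i$ fixed. Learner $(i,j)$ has at most $j+1$ levels. By Ville's maximal inequality, the probability that $\sup_tZ_t>\Gamma(j+2)^3e^{2d}$ for some pair $(j,k)$ is at most $\Gamma^{-1}\sum_{j\ge0}(j+2)^{-2}\le1/\Gamma$. So almost surely some finite $\Gamma\ge1$ works for all pairs.

On $E_i$, (4) and Jensen's inequality now give, simultaneously for all $j$, $k$ and $T$,

$$p\,\mathbb E_\rho P_T\le M(p)+\xi_j,\qquad \xi_j=2\ln\big(\Gamma(j+2)^3/\theta_i\big).$$

The entropy bound of Lemma 5.2 holds on every realization. So (1) holds with each $M_k$ replaced by $M_k+\xi_j$. The rest of the proof of Lemma 5.4 and the proof of Lemma 5.6 are pathwise. Returning to the original numbering of rounds, (3) becomes

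$$\mathrm{Reg}_T\le O\Big(2^{-j}L_T+2^j\big(\ln(eT/4^j)+\ln(j+2)\big)\Big)\qquad(4^j\le T),$$

with a finite random constant.

Choose $j$ as in Section 5.3, with $b=\ln(eT/L_T)+\ln\ln(L_T+16)$. Either $j=0$ or $4^j\le L_T$, so $\ln(j+2)\le2b$. Almost surely,

$$\mathrm{Reg}_T\le O\Big(R_2(T,L_T)+\sqrt{L_T\ln\ln(L_T+16)}\Big).$$

### B.4 Realized regret

The difference $\Delta_T=\widehat{\mathrm{Reg}}_T-\mathrm{Reg}_T$ is a martingale. Its increments are bounded by $1$, and its predictable variation is at most $\hat L_T$. The inequality of Freedman (1975) gives

$$\mathbb P\big(\exists T:\ \Delta_T\ge s,\ \hat L_T\le v\big)\le\exp\Big(-\frac{s^2}{2(v+s)}\Big).$$

For $v=2^n$ and $s=3\sqrt{2^n\ln n}$, these bounds are summable in $n$. By the Borel–Cantelli lemma, almost surely

$$\Delta_T\le O\Big(1+\sqrt{\hat L_T\ln\ln(\hat L_T+16)}\Big).$$

Since $\hat L_T\le2\max\{L_T,\mathrm{Reg}_T\}$, the bounds of B.2 and B.3 yield the upper bound of Theorem 2.5.

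For the lower bound, take $h_1(x)\ne h_2(x)$ and $X_t=x$ for all $t$. Draw the labels independently and uniformly from $\{h_1(x),h_2(x)\}$. They are admissible with either concept as comparator. The two realized regrets sum to

$$\sum_{t\le T}\big(2\,\mathbb I[\hat Y_t\ne Y_t]-1\big).$$

Replacing each prediction outside $\{h_1(x),h_2(x)\}$ by $h_1(x)$ can only decrease this sum, and turns it into a simple random walk. By the law of the iterated logarithm, almost surely one of the two regrets has a positive upper limit after division by $\sqrt{T\ln\ln T}$. For one fixed comparator this happens with probability at least $1/2$. ∎
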